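\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}
\title{Sequential rejection at the oracle threshold for high-dimensional\\
regression with arbitrarily correlated variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical testing is meant for linear models whose covariables are too
correlated to be told apart. Its guarantees, however, rest on screening or
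eigenvalue conditions which such correlation destroys. We show that these
conditions are not needed. For every design matrix with $p$ columns, we
construct a sequential rejection procedure which controls the familywise
error rate in finite samples, assuming only that at most $s$ coefficients
are non-zero. It detects a cluster at essentially the signal strength
required by a low-dimensional test which adjusts for the least favorable
set of about $s^2\log p$ other variables. The sample is not split, and on a
balanced tree the multiplicity factor is of order $s\log p$ instead of $p$.
We prove that neither the order $s^2\log p$ nor the leading constant of the
threshold can be improved in general. For a cluster with one active
variable and polylogarithmic sparsity, we obtain a condition on the design
which is necessary and sufficient for a prescribed asymptotic power. The
procedure relies on best subset selection and does not run in polynomial
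time.
\end{abstract}

{\bf Keywords and phrases:} Best subset selection; Compatibility condition;
Detection threshold; Familywise error rate; Hierarchical testing; Linear
model; Sequential rejection principle; Variable screening.

\section{Introduction}
When covariables are highly correlated, the data may show that a cluster
contains a relevant variable without showing which one it is. Hierarchical
testing descends a tree of clusters for as long as there is evidence, and
so lets the data determine the resolution of the findings. We ask which
resolution can be guaranteed when nothing is assumed about the correlations.

We work with the linear model
\begin{equation}\label{model}
\by=\bx\beta^0+\eps,\qquad \eps\sim\mathcal N_n(0,\sigma^2I),\qquad
|S_0|\le s,
\end{equation}
where $S_0=\{j;\ \beta^0_j\ne0\}$. The design $\bx$ is an arbitrary fixed
$n\times p$ matrix with $p\ge3$. The bound $1\le s\le p$ and the noise level
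$\sigma$ are given; see Section \ref{sec:unknown} for the case where they
are not. The null hypothesis for a cluster $C\subseteq\{1,\dots,p\}$ is
$H_{0,C}:\beta^0_C=0$, and we write $s_C=|S_0\cap C|$. The familywise error
rate (FWER) is the probability of rejecting some cluster with $s_C=0$.

\citet{MB15} combine repeated sample splitting with sequential rejection.
Their error bound requires a screening step which retains all of $S_0$.
Under high correlation, screening tends to replace an active variable by a
proxy, and the proxy is then declared significant. In their simulations
with within-block correlation $0.99$, the FWER of the sequential
hierarchical method lies between $0.58$ and $1.00$ at nominal level $0.05$.

To describe what one may hope for, let $P_T$ be the orthogonal projection
onto the span of the columns $\bx_T$, and define
\begin{equation}\label{delta}
\Delta_m(C)=\sigma^{-1}\min_{T\subseteq C^c,\ |T|\le m}
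\|(I-P_T)\bx_C\beta^0_C\|.
\end{equation}
Thus $\Delta_m(C)^2$ is the smallest noncentrality which the cluster retains
in a partial F-test that adjusts for $m$ other variables. If $\Delta_m(C)$
is close to zero, no test which is valid at sparsity $m+s$ can detect $C$.
On the other hand, general methods for unions of subspaces succeed when
$\Delta_{2s}(C)^2$ is of order $s\log p$. This charges every cluster for all
active variables in the model, and it is far above the constant threshold
of a classical test.

We show that the gap closes, for every design, once $m$ is large compared
with $s^2\log p$. The results are as follows.
\begin{itemize}
\item We construct p-values for all clusters which are valid in finite
samples under (\ref{model}) alone, and a sequential procedure which controls
the FWER (Theorem \ref{th:fwer}).
\item On a balanced tree, the procedure descends along a branch as long as
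\begin{equation}\label{informal}
\Delta_m(C)^2\ \ge\ 2s_C\log|C|+2\log s,\qquad m\asymp s^2\log p,
\end{equation}
up to a factor arbitrarily close to one and additive terms of order
$s_C+\log\log p$ (Theorem \ref{th:power}). The first term pays for the
search within the cluster and the second one for multiplicity.
\item The order of $m$ and the constant $2$ in (\ref{informal}) cannot be
improved in general (Theorem \ref{th:lower}).
\item For a cluster with one active variable, we asymptotically attain the
Neyman--Pearson bound given by $\Delta_m(C)$. Under polylogarithmic
sparsity, this characterizes the attainable power for every sequence of
designs (Theorem \ref{th:single} and Corollary \ref{co:iff}).
\end{itemize}

The main idea is to force into the model a set of variables, computed from
$\bx$ only, such that no $2s$ further variables increase the variance of the
estimate by much. Such a set exists for every design. Once it is included,
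selecting variables with the response has almost no effect on the estimate,
even if the wrong ones are selected.

\paragraph{Relation to other work.}
Inference by screening and sample splitting goes back to \citet{WR09} and
\citet{MMB09}. Debiasing \citep{ZZ14,GBRD14,JM14a} needs no lower bound on
the non-zero coefficients, but it needs a compatibility or eigenvalue
condition on the whole design. The hierarchical group tests of
\citet{GRBC21} and the minimax theories of \citet{CG17} and \citet{XH26}
assume a covariance matrix with eigenvalues bounded away from zero and
infinity. The group-bound of \citet{M15} is valid for all designs, but it
concerns the basis pursuit solution, and its power is established under a
group compatibility condition. The methods of \citet{CL04} and \citet{JN20}
for unions of convex sets need no such conditions. Their guarantees involve
the logarithm of the number of sets, which here is of order $s\log p$.

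Our estimator is a form of the double selection of \citet{BCH14}. Their
analysis assumes sparse eigenvalue bounds and an approximately sparse
regression of the tested variable on the others. We remove both assumptions
by an energy increment argument, of the kind used for regularity lemmas
\citep{FK99}. \citet{BBBZZ13} protect against selection by enlarging the
critical value, whereas we enlarge the model. Adding a bias bound to the
critical value follows \citet{D94}. The multiplicity adjustment builds on
\citet{M08} and \citet{GS10}, and it uses sparsity as a logical constraint
in the sense of \citet{S86}.

\paragraph{Outline of the paper.}
Section \ref{sec:blocks} presents the construction, and Section
\ref{sec:main} its error control and power. Section \ref{sec:cases} treats
single variables, small clusters and random designs. Section
\ref{sec:lower} contains the lower bounds. The longer proofs are collected
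in the Appendix.

\section{The building blocks of the method}\label{sec:blocks}
Let $\bar\Phi$ be the standard normal tail function and
$q_\alpha=\bar\Phi^{-1}(\alpha)$. For a positive integer $m$ we write
$$R=\sqrt{8s\log(ep/s)},\qquad \xi_m=s\sqrt{\log(ep/s)/m}.$$
Ties in all optimizations are broken by a fixed rule.

\subsection{Choice of contrasts}\label{sec:contrasts}
Fix a cluster $C$ and a non-empty set $A\subseteq C$, which serves as a
guess for $S_0\cap C$. For $\ell\in\RR^A$, the contrast
$\theta=\ell^\top\beta^0_A$ vanishes under $H_{0,C}$. Given an
\emph{adjustment set} $U\subseteq C^c$, let $z_U$ be the shortest solution of
$$\bx_A^\top z=\ell,\qquad \bx_U^\top z=0.$$
Put $v(U)=v_\ell(U)=\|z_U\|^2$, with $v(U)=\infty$ if there is no solution.
Then $z_U^\top\by$ is the least squares estimate of $\theta$ in the model
$A\cup U$, and its variance is $\sigma^2v(U)$. The equations prescribe the
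projection $P_{A\cup U}z$ and nothing else. Hence, for
$U\subseteq W\subseteq C^c$ with $v(W)<\infty$,
\begin{equation}\label{pyth}
z_U=P_{A\cup U}z_W,\qquad \|z_W-z_U\|^2=v(W)-v(U).
\end{equation}

The individual coefficients in $A$ need not be identifiable. We therefore
use contrasts which are well estimable under \emph{every} adjustment set of
a given size:
$$\cK_k(C,A)=\{\ell\in\RR^A;\ v_\ell(U)\le1\mbox{ for all }
U\subseteq C^c\mbox{ with }|U|\le k\}.$$
The next lemma shows that there are enough of them.

\begin{lemm}\label{le:contrasts}
Let $|A|=t$ and $0<\eta<1$. There is a set
$\cL\subseteq\cK_k(C,A)\setminus\{0\}$ with $|\cL|\le(3/\eta)^t$, not
depending on $\beta^0$, such that whenever $S_0\cap C\subseteq A$,
$$\max_{\ell\in\cK_k(C,A)}\ell^\top\beta^0_A\ge\sigma\Delta_{kt}(C),\qquad
\max_{\ell\in\cL\cup\{0\}}\ell^\top\beta^0_A\ge(1-\eta)\sigma\Delta_{kt}(C).$$
\end{lemm}

\subsection{Stable adjustment sets}\label{sec:stable}
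We measure the instability of an adjustment set $U$ by
$$\kappa(U)^2=\max_{T\subseteq C^c,\ |T|\le2s}v(U\cup T)-v(U).$$
Start from $U_0=\emptyset$ and obtain $U_{i+1}$ by adding a maximizing set
$T$ to $U_i$. After $N$ steps, let $U$ be the set with the smallest
instability among $U_0,\dots,U_{N-1}$.

\begin{lemm}\label{le:stable}
Suppose that $v(W)\le\bar v<\infty$ for all $W\subseteq C^c$ with
$|W|\le2sN$. Then $\kappa(U)^2\le\bar v/N$ and $v(U)+\kappa(U)^2\le\bar v$.
\end{lemm}
\begin{proof}
We have $v(U_i)+\kappa(U_i)^2=v(U_{i+1})\le\bar v$ for $i<N$. Summing the
increments gives $\sum_{i<N}\kappa(U_i)^2\le v(U_N)\le\bar v$.
\end{proof}

\subsection{Selection of variables and p-values}\label{sec:pvalues}
Only now do we use the response. Let $\hat T$ minimize
$\|(I-P_{A\cup U\cup T})\by\|$ over all $T\subseteq C^c$ with $|T|\le s$.
From the same data, compute the least squares estimate
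$$\hat\theta=z_{U\cup\hat T}^\top\by.$$
We abbreviate $\kappa=\kappa(U)$ and $\tau^2=v(U)+4\kappa^2$. The following
result takes the place of the screening property. It holds even if $\hat T$
contains no active variable.

\begin{prop}\label{pr:key}
Let $U\subseteq C^c$ be non-random with $\tau<\infty$. Assume that
$S_0\cap C\subseteq A$ and $|S_0\setminus(C\cup U)|\le s$. Then, for either
sign and all $x\ge0$,
$$\PP\big[\pm(\hat\theta-\theta)/\sigma>2\kappa R+\tau x\big]\le\bar\Phi(x).$$
\end{prop}

For $\ell\ne0$ we accordingly define
$$Z=\frac{\hat\theta/\sigma-2\kappa R}{\tau},\qquad
p^{C,A,\ell}=\begin{cases}\bar\Phi(Z),&Z>0,\\ 1,&Z\le0.\end{cases}$$
Under $H_{0,C}$, the assumptions of Proposition \ref{pr:key} on $S_0$ hold
for every guess $A$, and $\theta=0$. Thus $p^{C,A,\ell}$ is a valid p-value
for $H_{0,C}$.

\subsection{Aggregation within a cluster}\label{sec:aggr}
Choose $0<\eta\le1/4$ and an integer
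\begin{equation}\label{m}
m\ge100\,\eta^{-2}s^2\log(ep/s).
\end{equation}
For each $A\subseteq C$ of size $1\le t\le s$, put
$N_t=\lfloor m/(2st)\rfloor$, and let $\cL_{C,A}$ be the set from Lemma
\ref{le:contrasts} with $k=2sN_t$. For each $\ell\in\cL_{C,A}$, construct
$U$ with $N_t$ steps and compute $p^{C,A,\ell}$. The p-value of the cluster is
$$p^C=\min\Big\{1,\ \min_{A}\ \min_{\ell\in\cL_{C,A}}
(6|C|/\eta)^{|A|}\,p^{C,A,\ell}\Big\},$$
where a minimum over the empty set is infinite.

\subsection{Multiplicity adjustment and the procedure}\label{sec:procedure}
Let $\cC$ be a tree of clusters, which may depend on $\bx$. Its root is
$\{1,\dots,p\}$, its leaves are the singletons, and each cluster which is
not a leaf is partitioned by its two or more children. We denote the parent
and the set of ancestors of $C$ by $\pa(C)$ and $\anc(C)$. Put $\omega_C=1$
for the root, and otherwise
$$\omega_C=s\log(p)\,\frac{|\pa(C)|}{|C|}.$$
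Given the rejections $\cR$ made so far, let $\mathcal N(\cR)$ consist of the
clusters $C$ which satisfy at least one of the following conditions:
\begin{itemize}
\item[(R1)] $p^D\le\alpha/(4p)$ for some $D\in\cC$ with $D\subseteq C$;
\item[(R2)] $p^C\le\alpha/(2\omega_C)$, and $C$ is the root or
$\pa(C)\in\cR$.
\end{itemize}
We iterate $\cR_{i+1}=\cR_i\cup\mathcal N(\cR_i)$ from $\cR_0=\emptyset$ and
report the final collection $\cR_\infty$.

\section{Familywise error control and power}\label{sec:main}
Both theorems of this section hold for every design matrix, every tree and
every $\beta^0$ with $|S_0|\le s$.

\begin{theo}\label{th:fwer}
If $H_{0,C}$ holds, then $\PP[p^C\le u]\le u$ for all $u\in(0,1)$. The FWER
of $\cR_\infty$ is at most $\alpha$.
\end{theo}

To describe the power, fix $x\ge0$ and define
$$\Lambda_C(u)=(1+3\eta)\Big(\sqrt{2s_C\log(6|C|/\eta)+2\log(1/u)}+x\Big).$$
Let $\cR^*$ be the output of the iteration in Section \ref{sec:procedure}
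when every condition of the form $p^C\le u$ is replaced by
$\Delta_m(C)\ge\Lambda_C(u)$. This is a non-random collection of false null
hypotheses.

\begin{theo}\label{th:power}
If $0<u<1$ and $\Delta_m(C)\ge\Lambda_C(u)$, then
$\PP[p^C\le u]\ge1-\bar\Phi(x)$. Moreover,
$$\PP[\cR^*\subseteq\cR_\infty]\ge1-|\cR^*|\,\bar\Phi(x),$$
and each $C\in\cR^*$ is rejected with probability at least
$1-(|\anc(C)|+1)\bar\Phi(x)$.
\end{theo}

Call a tree balanced if its depth is $O(\log p)$ and the ratios
$|\pa(C)|/|C|$ are bounded. For such a tree we can take $x^2$ of order
$\log\log p$, and rule (R2) gives (\ref{informal}). Rule (R1) covers all
trees and requires nothing of the ancestors, with $\log p$ in place of
$\log s$. For a collection of clusters which is not a tree, one can apply
Holm's method to the $p^C$ and use Theorem \ref{th:power} with
$u=\alpha/|\cC|$.

Screening serves two purposes in \citet{MB15}. It makes classical tests
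applicable, and it lowers the multiplicity factor of a singleton from $p$ to
the number of screened variables. Here the stable sets achieve the first
purpose and the weights $\omega_C$ the second, and all $n$ observations are
available for testing.

\section{Some concrete cases}\label{sec:cases}

\subsection{Single variables}\label{sec:single}
Let $j\in C$, $A=\{j\}$ and $\ell=1$. Then $v(U)=\|(I-P_U)\bx_j\|^{-2}$, so
each step in Section \ref{sec:stable} is a best subset regression of $\bx_j$
on variables outside $C$. Computing $\hat\theta$ takes $N+1$ best subset
fits. Define
$$d_m=\min_{T\subseteq C^c,\ |T|\le m}\|(I-P_T)\bx_j\|.$$
Condition (\ref{m}) is not imposed in the next result.

\begin{theo}\label{th:single}
Let $N\ge1$, $m=2sN$ and $\alpha,\gamma\in(0,1/2)$. Assume that $d_m>0$ and
$S_0\cap C\subseteq\{j\}$.
\begin{itemize}
\item[(i)] The interval $\hat\theta\pm\sigma(\tau q_{\alpha/2}+2\kappa R)$
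covers $\beta^0_j$ with probability at least $1-\alpha$. Its half-length is
at most
$$\frac{\sigma}{d_m}\big\{(1+3s/m)\,q_{\alpha/2}+8\xi_m\big\}.$$
\item[(ii)] The level $\alpha$ test which rejects $H_{0,C}$ when
$p^{C,\{j\},1}\le\alpha$ has power at least $1-\gamma$ if $\beta^0_j>0$ and
\begin{equation}\label{tradeoff}
\Delta_m(C)\ge(1+3s/m)(q_\alpha+q_\gamma)+16\xi_m.
\end{equation}
\end{itemize}
\end{theo}

For $C=\{j\}$ the assumption on $S_0\cap C$ always holds. Thus a
coefficient has a confidence interval of length $O(\sigma/\sqrt n)$ as soon
as its own column has distance of order $\sqrt n$ from the span of any $m$
other columns, with $m\asymp s^2\log p$. Dependencies among the other
columns play no role, even exact ones.

\subsection{Small clusters}
For a small cluster with many weak effects, a sum of squares is preferable
to the maximum used in Section \ref{sec:aggr}. The construction also gives
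a counterpart of the partial F-test.

\begin{prop}\label{pr:shift}
Let $|C|=d$, $0<\eta<1$, $N\ge1$ and $m=2sNd$. There is a randomized
statistic $V\in\RR^r$, with $r\le d$, such that under (\ref{model})
$$\EE\|V-\vartheta-G\|\le8\xi_m\sqrt{d^3/\eta},\qquad
\|\vartheta\|^2\ge\Delta_m(C)^2/(1+\eta).$$
Here $G\sim\mathcal N_r(0,I)$, and $\vartheta$ is a known linear function of
$\beta^0_C$.
\end{prop}

When the first bound is small, $\|V\|^2$ is approximately $\chi^2_r$ under
$H_{0,C}$. Under the alternative, its noncentrality is at least that of the
least favorable partial F-test, up to the factor $1+\eta$.

\subsection{Random designs with arbitrary covariance}
\begin{prop}\label{pr:random}
Let the rows of $\bx$ be independent copies of
$\mathbf x\sim\mathcal N_p(0,\Sigma)$, independent of $\eps$, where $\Sigma$
is any positive semi-definite matrix. With probability at least
$1-p^{-(m+s)}$, simultaneously for all clusters $C$,
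$$\sigma\Delta_m(C)\ge\Big(\sqrt n-3\sqrt{(m+s)\log p}\Big)\,
\Var(\mathbf x_C^\top\beta^0_C\mid\mathbf x_{C^c})^{1/2}.$$
\end{prop}

Suppose that $s=o(\sqrt n/\log p)$, which is the usual sparsity condition
for debiasing. We can then satisfy (\ref{m}) with $\eta\to0$ and
$m\log p=o(n)$. Hence Theorem \ref{th:power} applies with $\Delta_m(C)^2$
replaced by
$$(1-o(1))\,n\,\sigma^{-2}\,
\Var(\mathbf x_C^\top\beta^0_C\mid\mathbf x_{C^c}),$$
uniformly over $\Sigma$. For example, take independent blocks with unit
variances and within-block correlation $\rho\in[0,1]$. If $j$ is the only
active variable of its block, the conditional variance is $(\beta^0_j)^2$
for the block and at least $(1-\rho)(\beta^0_j)^2$ for the singleton. The
guarantee for the block is therefore the same for all $\rho$, including
$\rho=1$.

For larger $s$, up to a small multiple of $n/\log p$, we can take
$m\asymp n/\log p$ in Theorem \ref{th:single}. With high probability, the
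interval then has length at most of order
$$\sigma\,\Var(\mathbf x_j\mid\mathbf x_{-j})^{-1/2}
\Big(\frac1{\sqrt n}+\frac{s\log p}{n}\Big).$$
This is the minimax rate which \citet{CG17} found for well-conditioned
$\Sigma$.

\subsection{Unknown noise level, unknown sparsity and sample splitting}
\label{sec:unknown}
If $\sigma$ is unknown, choose $y>0$ with $R+2y<\sqrt{n-1}$ and use
$$\hat\sigma=\frac{\min_{|T|\le s}\|(I-P_T)\by\|}{\sqrt{n-1}-R-2y}.$$
The numerator lies between $\|\eps\|-\max_{|T|\le s}\|P_{T\cup S_0}\eps\|$
and $\|\eps\|$. The maximum has mean at most $\sigma R$, as in (\ref{Xi})
below, and $\EE\|\eps\|\ge\sigma\sqrt{n-1}$. Gaussian concentration gives
$\PP[\hat\sigma<\sigma]\le2e^{-y^2/2}$. The p-values are non-decreasing in
the noise level used, so the FWER is at most $\alpha+2e^{-y^2/2}$. If
$s\log p+y^2=o(n)$, then $\hat\sigma/\sigma\to1$ in probability.

Without a bound on the sparsity, one can run the procedure for
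$s=1,2,\dots,p$. Let $\hat s(C)\ge0$ be the largest $k$ such that $C$ is
rejected for all $s\le k$. By Theorem \ref{th:fwer}, with probability at
least $1-\alpha$ every null cluster has $\hat s(C)<\max(1,|S_0|)$. A
rejection then reads: either $C$ contains an active variable, or the model
has more than $\hat s(C)$ of them.

Finally, suppose that a set $\hat S$ has been screened on another part of
the sample. Start the construction from $U_0=\hat S\setminus C$ and replace
$s$ by some $k\ge1$. By Proposition \ref{pr:key}, the p-values
$p^{C,A,\ell}$ are conditionally valid whenever screening has missed at most
$k$ active variables. The searches now run over sets of size at most $2k$
only.

\section{Lower bounds}\label{sec:lower}
The following three statements concern the quantity $\Delta_m$, the size of
$m$ and the critical value, respectively. We take $\sigma=1$ and write $e_i$
for the standard unit vectors.

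\begin{theo}\label{th:lower}
Fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Take any $\bx$, $C$, $\beta^0$ and $m$. A test of $H_{0,C}$ with
level $\alpha$ at sparsity $m+|S_0\setminus C|$ has power at most
$\bar\Phi(q_\alpha-\Delta_m(C))$ at $\beta^0$.

\item[(b)] Let $n=p\to\infty$ and $s\le p^{1/3}$. Take $\bx_1=e_1$ and
$\bx_i=e_1+e_i$ for $i\ge2$, and let $C=\{1\}$. There is a vector $\beta^0$
with $S_0=\{1\}$ and
$$\Delta_m(C)\ge s\sqrt{\frac{\log p}{12m}}\qquad\mbox{for all }m\ge1,$$
at which every test of $H_{0,C}$ with level $\alpha$ at sparsity $s$ has
power at most $\alpha+o(1)$.

\item[(c)] Fix $\delta\in(0,1)$ and let $s\to\infty$, with arbitrary
$d\ge1$, $L>0$ and $n=p\ge s(d+1)$. Take $s$ disjoint blocks $B_k$ with
columns
$$\bx_{k0}=Le_{k0},\qquad \bx_{ki}=Le_{k0}+e_{ki}\quad(1\le i\le d),$$
and let the other columns be the remaining unit vectors. Let $C_k$ be $B_k$
without its column $\bx_{k0}$. For every procedure with FWER at most
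$\alpha$ at sparsity $s$, there are an $s$-sparse $\beta^0$ and an index $k$
such that $s_{C_k}=s_{B_k}=1$,
$$\Delta_m(C_k)^2=2(1-\delta)\log(s|C_k|),\qquad
\Delta_m(B_k)\ge L\Delta_m(C_k)\qquad\mbox{for all }m\ge1,$$
and $C_k$ is rejected with probability at most $\alpha+o(1)$.
\end{itemize}
\end{theo}

Part (a) is the standard two-point bound; compare \citet{JM14b}. It shows
that power $1-\gamma$ requires $\Delta_m(C)\ge q_\alpha+q_\gamma$, which is
the limit of (\ref{tradeoff}) as $\xi_m\to0$. This comparison is with tests
that are valid at a larger sparsity than ours.

Part (b) shows that such an enlargement is unavoidable. If
$m=o(s^2\log p)$, a cluster can be undetectable although
$\Delta_m(C)\to\infty$, and the term $\xi_m$ in (\ref{tradeoff}) has the
correct order. The example encodes the estimation of the sum of a sparse
vector, and the prior is the usual one for that problem
\citep{CL04,CCT17}.

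Part (c) shows that the constant in (\ref{informal}) is sharp, however
strong the evidence for the parent. Conversely, suppose that the $B_k$ are
children of the root, that $\pa(C_k)=B_k$ and that
$\log\log p=o(\log(sd))$. For $L$ large enough and $\eta$ small enough,
Theorem \ref{th:power} gives power tending to one when $1-\delta$ is
replaced by $1+\delta$.

The polylogarithmic sparsities are closed under $s\mapsto s^2\log p$. On
this scale the upper and lower bounds coincide for every design.

\begin{coro}\label{co:iff}
Let $p\to\infty$, with arbitrary sequences of designs, clusters $C$,
variables $j\in C$ and effects $b>0$. Fix $\alpha,\gamma\in(0,1/2)$ and put
$s(a)=\lceil(\log p)^a\rceil$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $a>0$ there are tests of $H_{0,C}$ with level $\alpha$
at sparsity $s(a)$, whose power is at least $1-\gamma-o(1)$ uniformly over
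the $s(a)$-sparse vectors with $S_0\cap C=\{j\}$ and $\beta^0_j=b$.
\item[(ii)] For every $a>0$,
$\ \liminf\, b\,d_{s(a)}/\sigma\ge q_\alpha+q_\gamma$.
\end{itemize}
\end{coro}

\section{Conclusions}
Hierarchical inference in a sparse linear model needs neither a screening
property nor a well-conditioned design. Not knowing the other active
variables can be paid for by adjusting for about $s^2\log p$ variables, and
in general no smaller order suffices. After that, only the search within the
cluster and the multiplicity enter the critical value.

These results describe what is statistically possible. The procedure uses
exhaustive searches, the constant in (\ref{m}) is conservative, and we have
not studied its numerical performance. Proposition \ref{pr:key} holds for
any adjustment set, and its proof only uses $\kappa$ as an upper bound on
the instability. Heuristic choices of $U$, combined with certified bounds on
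$\kappa(U)$, would therefore retain the error control.

\section{Appendix}
We use two facts about a standard Gaussian vector $G$ and a 1-Lipschitz
function $f$. First,
\begin{equation}\label{G1}
\EE\exp\{\lambda(f(G)-\EE f(G))\}\le e^{\lambda^2/2},\qquad\lambda\in\RR.
\end{equation}
Second, if $f$ is also convex,
\begin{equation}\label{G2}
\PP[f(G)>\EE f(G)+x]\le\bar\Phi(x),\qquad x\ge0.
\end{equation}
Inequality (\ref{G1}), and (\ref{G2}) with the median in place of the mean,
can be found in \citet{L01}. For convex $f$ the median does not exceed the
mean \citep{K94}. By scaling, we assume $\sigma=1$ in all proofs.

\subsection{Proof of Lemma \ref{le:contrasts}}
Write $b=\beta^0_A$, $D=\Delta_{kt}(C)$ and $\cK=\cK_k(C,A)$. For
$U\subseteq C^c$ let
$$E_U=\{\bx_A^\top z;\ \|z\|\le1,\ \bx_U^\top z=0\}.$$
These sets are compact, convex and symmetric, and they decrease as $U$
grows. We have
$$\cK=\bigcap_{|U|\le k}E_U,\qquad
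\max_{\ell\in E_U}\ell^\top b=\|(I-P_U)\bx_Ab\|.$$

For the first inequality we may assume $D>0$. Then
$H=\{\ell;\ \ell^\top b=D\}$ is an affine space of dimension $t-1$. Take any
$t$ sets $U^1,\dots,U^t\subseteq C^c$ of size at most $k$, with union $W$.
Since $|W|\le kt$ and $\bx_Ab=\bx_C\beta^0_C$, the maximum of $\ell^\top b$
over $E_W$ is at least $D$. As $E_W$ is convex and contains $0$, it meets
$H$. Hence the $t$ convex sets $E_{U^i}\cap H$ have a common point. By
Helly's theorem in $H$, the whole finite family has a common point, so
$\cK\cap H\ne\emptyset$.

For the second inequality, note that $\cK$ is the unit ball of a norm on its
linear span. Let $\cL'$ be a maximal $\eta$-separated subset of $\cK$ in this
norm. Comparing volumes gives $|\cL'|\le(1+2/\eta)^t\le(3/\eta)^t$, and
maximality gives $\cK\subseteq\cL'+\eta\cK$. Therefore
$\max_{\cL'}\ell^\top b\ge(1-\eta)\max_{\cK}\ell^\top b$ for every $b$. Take
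$\cL=\cL'\setminus\{0\}$. \qed

\subsection{Proof of Proposition \ref{pr:key}}
Put $M=A\cup U$ and $S=S_0\setminus(C\cup U)$, so that $|S|\le s$ and
$S_0\subseteq M\cup S$. Define
$$\Xi=\Xi(\eps)=\max_{T\subseteq C^c,\ |T|\le s}
\|(P_{M\cup S\cup T}-P_M)\eps\|.$$
The maximum has at most $(ep/s)^s$ terms. Each is the norm of a non-random
projection of rank at most $2s$, so it is 1-Lipschitz with mean at most
$\sqrt{2s}$. By (\ref{G1}) and the usual bound for a maximum of sub-Gaussian
variables,
\begin{equation}\label{Xi}
\EE\,\Xi\le\sqrt{2s}+\sqrt{2s\log(ep/s)}\le R.
\end{equation}

Let $W=U\cup\hat T\cup S$ and $Q=P_{A\cup W}$. Since $|\hat T\cup S|\le2s$,
we have $v(W)\le v(U)+\kappa^2$. The model $A\cup W$ contains $S_0$, so
$z_W^\top\by=\theta+z_W^\top\eps$. Consequently,
\begin{equation}\label{decomp}
\hat\theta-\theta-z_U^\top\eps
=(z_W-z_U)^\top\eps-(z_W-z_{U\cup\hat T})^\top\by.
\end{equation}
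By (\ref{pyth}), $z_W-z_U$ lies in the range of $Q-P_M$ and has norm at most
$\kappa$. The first term on the right is thus at most $\kappa\Xi$ in
absolute value.

Likewise, $z_W-z_{U\cup\hat T}$ lies in the range of $Q-P_{M\cup\hat T}$ and
has norm at most $\kappa$. The set $S$ is a candidate in the definition of
$\hat T$, and $\bx\beta^0$ lies in the span of $\bx_{M\cup S}$. Hence
\begin{align*}
\|(Q-P_{M\cup\hat T})\by\|^2
&=\|(I-P_{M\cup\hat T})\by\|^2-\|(I-Q)\by\|^2\\
&\le\|(I-P_{M\cup S})\by\|^2-\|(I-Q)\by\|^2\\
&=\|(Q-P_{M\cup S})\eps\|^2\ \le\ \|(Q-P_M)\eps\|^2\ \le\ \Xi^2.
\end{align*}
The second term in (\ref{decomp}) is therefore also at most $\kappa\Xi$ in
absolute value, and
\begin{equation}\label{linear}
|\hat\theta-\theta-z_U^\top\eps|\le2\kappa\Xi.
\end{equation}

It follows that
$\pm(\hat\theta-\theta)\le f_\pm(\eps):=\pm z_U^\top\eps+2\kappa\Xi(\eps)$.
The functions $f_\pm$ are convex, with mean at most $2\kappa R$. Their first
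summand depends only on $P_M\eps$ and their second only on $(I-P_M)\eps$.
Their Lipschitz constant is thus at most
$(\|z_U\|^2+4\kappa^2)^{1/2}=\tau$. The claim follows from (\ref{G2}). \qed

\subsection{Proof of Theorem \ref{th:fwer}}
For $\ell\in\cL_{C,A}$, Lemma \ref{le:stable} applies with $\bar v=1$, so
$0<\tau<\infty$. Under $H_{0,C}$ each $p^{C,A,\ell}$ is a valid p-value by
Proposition \ref{pr:key}. Hence
$$\PP[p^C\le u]\le\sum_{t\ge1}|C|^t\,(3/\eta)^t\,
\frac{u}{(6|C|/\eta)^t}=u.$$

Let $\mathcal M$ be the collection of maximal null clusters in the tree. We
claim that
\begin{equation}\label{weights}
\sum_{C\in\mathcal M}1/\omega_C\le1.
\end{equation}
If $S_0=\emptyset$, then $\mathcal M$ consists of the root and the claim
holds. Otherwise, the parent of each $C\in\mathcal M$ contains some
$j\in S_0$. For a cluster $D\ni j$ which is not a leaf, let $D_j$ be its
child containing $j$. The null children of $D$ are disjoint subsets of
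$D\setminus D_j$. Thus
$$\sum_{C\in\mathcal M}\frac{|C|}{|\pa(C)|}
\le\sum_{j\in S_0}\sum_{D\ni j}\Big(1-\frac{|D_j|}{|D|}\Big)
\le\sum_{j\in S_0}\sum_{D\ni j}\log\frac{|D|}{|D_j|}=|S_0|\log p,$$
which proves (\ref{weights}).

The tree has fewer than $2p$ clusters. With probability at least $1-\alpha$,
therefore, no null cluster $D$ has $p^D\le\alpha/(4p)$ and no
$C\in\mathcal M$ has $p^C\le\alpha/(2\omega_C)$. On this event (R1) rejects
no null cluster, because its subclusters are null too. If $\cR_i$ contains
no null cluster, then a null cluster satisfying (R2) would belong to
$\mathcal M$, which is excluded. By induction, $\cR_\infty$ contains no null
cluster. \qed

\subsection{Proof of Theorem \ref{th:power}}
Fix $C$ with $\Delta_m(C)>0$, and put $A=S_0\cap C$ and $t=s_C\ge1$. Since
$2sN_tt\le m$, Lemma \ref{le:contrasts} provides a non-random
$\ell\in\cL_{C,A}$ with $\theta\ge(1-\eta)\Delta_m(C)$. For this contrast,
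the event
$$\mathcal G_C=\{\hat\theta\ge\theta-2\kappa R-\tau x\}$$
has probability at least $1-\bar\Phi(x)$ by Proposition \ref{pr:key}.

Condition (\ref{m}) gives $\xi_m\le\eta/10$ and $N_t\ge m/(4st)$. Lemma
\ref{le:stable} with $\bar v=1$ then yields
$$4\kappa R\le16\sqrt2\,\xi_m\sqrt t\le2.3\,\eta\sqrt t,\qquad
\tau\le\sqrt{1+3/N_t}\le1+6st/m\le1+0.06\,\eta^2.$$
Let $\lambda=\{2t\log(6|C|/\eta)+2\log(1/u)\}^{1/2}$. As $\eta\le1/4$, we
have $\lambda\ge\sqrt{2t\log24}\ge2.5\sqrt t$, so
$4\kappa R\le\eta\lambda$. If $\Delta_m(C)\ge\Lambda_C(u)$, then
$$\theta\ge(1-\eta)(1+3\eta)(\lambda+x)
\ge(1+\eta+0.06\,\eta^2)(\lambda+x)\ge\tau(\lambda+x)+4\kappa R.$$
On $\mathcal G_C$ this gives $Z\ge\lambda$, and hence
$p^C\le(6|C|/\eta)^te^{-\lambda^2/2}=u$. This proves the first claim.

The event $\mathcal G_C$ does not depend on $u$. Every cluster whose
threshold condition is used in building $\cR^*$ belongs to $\cR^*$. On
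$\bigcap_{C\in\cR^*}\mathcal G_C$, induction over the iteration therefore
gives $\cR^*\subseteq\cR_\infty$.

For a single $C\in\cR^*$, follow its path towards the root until reaching
either the root or a cluster which entered $\cR^*$ by (R1). Each cluster on
this path requires one event: its own if it entered by (R2), and that of the
subcluster $D$ if it entered by (R1). At most $|\anc(C)|+1$ events are
involved. \qed

\subsection{Proof of Theorem \ref{th:single}}
Lemma \ref{le:stable} applies with $\bar v=d_m^{-2}$. Since $N=m/(2s)$,
$$2\kappa R\le\frac{2R}{\sqrt N\,d_m}=\frac{8\xi_m}{d_m},\qquad
\tau\le\frac{\sqrt{1+3/N}}{d_m}\le\frac{1+3s/m}{d_m}.$$
Part (i) follows from Proposition \ref{pr:key} with $x=q_{\alpha/2}$. In
part (ii) we have $\Delta_m(C)=\beta^0_jd_m$, so (\ref{tradeoff}) implies
$\beta^0_j\ge\tau(q_\alpha+q_\gamma)+4\kappa R$. Proposition \ref{pr:key}
with $x=q_\gamma$ gives $\PP[Z\ge q_\alpha]\ge1-\gamma$. \qed

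\subsection{Proof of Proposition \ref{pr:shift}}
Take $A=C$ and $\cK=\cK_{2sN}(C,C)$, and let $r$ be the dimension of the
span of $\cK$. If $r=0$, then $\Delta_m(C)=0$ by Lemma \ref{le:contrasts} and
there is nothing to prove. Otherwise choose $\ell_1,\dots,\ell_r\in\cK$
spanning a parallelepiped of maximal volume. By Cramer's rule, every
$\ell\in\cK$ equals $\sum_ia_i\ell_i$ with $|a_i|\le1$.

The vector $z_U$ is linear in $\ell$. Let $\mathbf Z_U$ be the $n\times r$
matrix whose columns are these vectors for $\ell_1,\dots,\ell_r$. Run the
construction of Section \ref{sec:stable} with the squared Frobenius norm
$v(U)=\|\mathbf Z_U\|_F^2$ and $\bar v=r$. Since (\ref{pyth}) holds column by
column, the proof of (\ref{linear}) gives
$$\|\hat\theta-\theta-\mathbf Z_U^\top\eps\|\le2\sqrt{r/N}\;\Xi,$$
where now $\hat\theta=\mathbf Z_{U\cup\hat T}^\top\by$ and
$\theta=(\ell_i^\top\beta^0_C)_{i\le r}$.

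Let $\Gamma=\mathbf Z_U^\top\mathbf Z_U+(\eta/r)I$, draw an independent
$\zeta\sim\mathcal N_r(0,I)$, and set
$$V=\Gamma^{-1/2}\big(\hat\theta+\sqrt{\eta/r}\,\zeta\big),\qquad
G=\Gamma^{-1/2}\big(\mathbf Z_U^\top\eps+\sqrt{\eta/r}\,\zeta\big),\qquad
\vartheta=\Gamma^{-1/2}\theta.$$
Then $G\sim\mathcal N_r(0,I)$, and (\ref{Xi}) gives
$\EE\|V-\vartheta-G\|\le2rR/\sqrt{\eta N}\le8\xi_m\sqrt{d^3/\eta}$. By Lemma
\ref{le:contrasts}, some $\ell=\sum_ia_i\ell_i\in\cK$ has
$a^\top\theta\ge\Delta_m(C)$. Moreover,
$a^\top\Gamma a=v_\ell(U)+\eta\|a\|^2/r\le1+\eta$. The bound on
$\|\vartheta\|$ follows from the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Proposition \ref{pr:random}}
Put $k=m+s$. We may assume $\sqrt n>3\sqrt{k\log p}$. The smallest singular
value of an $n\times k'$ standard Gaussian matrix, with $k'\le k$, is below
$\sqrt n-\sqrt k-y$ with probability at most $e^{-y^2/2}$
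\citep[Theorem II.13]{DS01}. Apply this with $y=2\sqrt{k\log p}$ to each
space $\Sigma^{1/2}\RR^T$ with $|T|=\min(k,p)$. There are at most $p^k$ such
spaces. Outside an event of probability $p^{-k}$,
$$\|\bx h\|\ge\big(\sqrt n-3\sqrt{k\log p}\big)\,\|\Sigma^{1/2}h\|
\qquad\mbox{for all $k$-sparse }h.$$
The minimum in (\ref{delta}) equals $\|\bx h\|$ for a $k$-sparse $h$ with
$h_C=\beta^0_C$. Every such $h$ satisfies
$h^\top\Sigma h\ge\Var(\mathbf x_C^\top\beta^0_C\mid\mathbf x_{C^c})$. \qed

\subsection{Proof of Theorem \ref{th:lower}}
(a) Choose $u$, supported on at most $m$ variables outside $C$, with
$\|\bx_C\beta^0_C-\bx u\|=\Delta_m(C)$. Set the coordinates of $\beta^0$ in
$C$ to zero and add $u$. The result is a null vector of the stated sparsity,
whose mean lies at distance $\Delta_m(C)$ from $\bx\beta^0$. The
Neyman--Pearson lemma gives the claim.

(b) Let $a^2=(\log p)/6$ and $\beta^0=sa\,e_1$. The squared distance of
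$\bx_1$ from the span of $k$ other columns is
$\min_u\{(1-ku)^2+ku^2\}=1/(k+1)$. Hence $\Delta_m(C)\ge sa/\sqrt{2m}$, as
claimed.

Form $s$ disjoint groups in $\{2,\dots,p\}$, each of size
$g=\lfloor(p-1)/s\rfloor\ge p/(2s)$. Draw one index $i_k$ uniformly from each
group, give it the coefficient $a$, and set all other coefficients to zero.
This is an $s$-sparse null vector with mean $\bx\beta^0+a\sum_ke_{i_k}$. The
$\chi^2$-divergence of the resulting mixture from the law under $\beta^0$ is
$$\Big(1+\frac{e^{a^2}-1}{g}\Big)^s-1\le\exp(2s^2p^{-5/6})-1
\le\exp(2p^{-1/6})-1\to0.$$
The total variation distance tends to zero, which proves the claim.

(c) Let $\mu^2=2(1-\delta)\log(sd)$. Independently for each block, take
$I_k=0$ with probability $1/2$, and otherwise draw $I_k$ uniformly from
$\{1,\dots,d\}$. Give the column $\bx_{kI_k}$ the coefficient $\mu$, and all
other columns the coefficient zero. If $I_k\ne0$, then $\Delta_m(C_k)=\mu$
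and $\Delta_m(B_k)\ge L\mu$ for all $m\ge1$.

Given $\by$ and any randomization used by the procedure, the $I_k$ are
independent, with
$$\PP[I_k=0\mid\by]=\frac1{1+F_k},\qquad
F_k=\frac1d\sum_{i=1}^d\exp(\mu\by_{ki}-\mu^2/2).$$
Put $h=2s^{1-\delta/2}$ and suppose that $I_k=i\ne0$. The $i$th term of
$F_k$ is $d^{-1}(sd)^{1-\delta}e^{\mu\eps_{ki}}$. With probability tending
to one, it is at most $d^{-1}(sd)^{1-\delta/2}\le h/2$. The other terms have
total expectation at most one. Thus $\PP[F_k>h\mid I_k\ne0]\to0$.

Let $K$ be the number of rejected $C_k$ with $F_k\le h$. The conditional
probability of making no false rejection is at most $\{1-1/(1+h)\}^K$. This
is $o(1)$ on the event $\mathcal E=\{K>s^{1-\delta/4}\}$. Control of the
FWER therefore implies $\PP[\mathcal E]\le\alpha+o(1)$.

Let $J=|\{k;\ I_k\ne0\}|$, which has mean $s/2$ and variance $s/4$. The
number of correctly rejected $C_k$ is at most
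$$s^{1-\delta/4}+|\{k;\ I_k\ne0,\ F_k>h\}|+J\,1_{\mathcal E}.$$
Its expectation is at most $o(s)+(s/2)\PP[\mathcal E]\le(\alpha+o(1))\EE J$.
Hence there are a configuration $(I_1,\dots,I_s)$ and an index $k$ with
$I_k\ne0$ for which $C_k$ is rejected with probability at most
$\alpha+o(1)$. \qed

\subsection{Proof of Corollary \ref{co:iff}}
If (i) holds, apply Theorem \ref{th:lower}(a) with $\beta^0=be_j$ and
$m=s(a)$ to obtain (ii). Conversely, assume (ii) and fix $a$. Take $s=s(a)$,
$N=s\lceil\log p\rceil^2$ and $m=2sN$. Then $\xi_m\to0$, $s/m\to0$, and
$m\le s(2a+3)$ for large $p$. For each $\gamma'\in(\gamma,1/2)$, condition
(\ref{tradeoff}) eventually holds with $\gamma'$ in place of $\gamma$. The
test in Theorem \ref{th:single} does not depend on $\gamma'$, so (i)
follows. \qed

\end{document}
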